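\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\kl}{\operatorname{kl}}

\begin{document}
\title{Sample-Efficient Learning of Globally Optimal Policies in Robust Constrained MDPs}
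\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study episodic robust constrained Markov decision processes (RCMDPs) with a generative model and a dynamic adversary. Ganguly and Ghosh showed that $\tilde\cO(|\cS||\cA|H^5/\epsilon^2)$ samples suffice to compete with policies that satisfy the constraint on every trajectory, and left open whether one can compete with the true optimum. We give a polynomial-time algorithm that does so, for any fixed number of constraints and assuming only that the problem is feasible. For total variation (TV) balls of radius $\rho$, it uses $\tilde\cO(|\cS||\cA|H^3\min\{H,\rho^{-2}\}/\epsilon^2)$ samples, a saving of between $H$ and $H^2$ despite the stronger benchmark. For $\chi^2$ balls it uses $\tilde\cO(|\cS||\cA|H^4(1+\rho H)/\epsilon^2)$ samples. We also improve the bound for KL balls. Lower bounds show that the $\chi^2$ rate is minimax optimal at every radius, and that the TV rate is optimal for $\rho\le1/H$ and for constant $\rho\le1/2$. The algorithm augments the state with promised values, and it draws the next promises from a short list that is fixed before the current transition samples are seen.
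\end{abstract}

\section{Introduction}
A policy that is trained in a simulator and deployed under a safety requirement has to respect a constraint under dynamics it has never seen. Robust constrained MDPs (RCMDPs) model this situation. They score both the reward and the constrained utility by the worst case over a set of transition models.

Most guarantees for RCMDPs count iterations~\cite{epigraph,rnpg} or call a policy optimization oracle~\cite{ghosh}. Ganguly and Ghosh~\cite{gg} removed the oracle. Their algorithm RCVI takes $\tilde\cO(|\cS||\cA|H^5/\epsilon^2)$ samples, with additional factors for $\chi^2$ and KL sets. Its reward is compared with the value $V^\diamond$ of the best policy that meets the threshold on \emph{every} trajectory. Such a policy need not exist, and when it exists it may earn far less than the optimum. Competing with the optimum, and proving a lower bound, are both posed as open problems in~\cite{gg}. This leads to the following question.
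\begin{center}
\emph{Can the true optimum of an RCMDP be learned in polynomial time, with as few samples as an unconstrained robust MDP requires?}
\end{center}

We consider the problem with $m$ constraints,
\begin{equation}\label{eq:problem}
V^*=\max_\pi V_0^\pi\quad\text{subject to}\quad V_j^\pi\ge b_j,\quad j=1,\dots,m.
\end{equation}
Here $V_0^\pi$ is the worst-case expected total reward, $V_j^\pi$ is the worst-case expected total of the $j$-th utility, and $\pi$ ranges over all randomized history-dependent policies. The case $m=1$ is the expected-constraint problem of~\cite{gg}.

\begin{definition}
A policy $\hat\pi$ is an \emph{$\epsilon$-solution} if
\[
\text{Sub-Opt}(\hat\pi):=V^*-V_0^{\hat\pi}\le\epsilon
\qquad\text{and}\qquad
\text{Violation}(\hat\pi):=\max_{j\ge1}\,(b_j-V_j^{\hat\pi})\le\epsilon .
\]
\end{definition}

\textbf{Our Contributions}:
\begin{itemize}[leftmargin=*]
\item We show that policies that track the remaining budget, as RCVI does, can lose $\Omega(H)$ against $V^*$ (Lemma~\ref{lem:budget}).
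\item We propose Promise Value Iteration (PVI), which finds an $\epsilon$-solution in polynomial time for fixed $m$. Table~\ref{tab} lists its sample complexity (Theorems~\ref{thm:tv}--\ref{thm:kl}).
\item The analysis has two new ingredients. First, one short list of continuation promises is nearly sufficient for \emph{all} nominal kernels (Lemma~\ref{lem:menu}), which keeps the bounds linear in $|\cS|$. Second, the Pareto frontier is $\cO(H/\rho)$-Lipschitz in the TV radius (Lemma~\ref{lem:radius}), although continuation values can have span of order $H$.
\item We prove lower bounds (Theorem~\ref{thm:lower}). They answer the question above affirmatively for $\chi^2$ at every radius, and for TV at small and at constant radii. At intermediate TV radii a gap of at most $\sqrt H$ remains.
\end{itemize}

\begin{table}[h]
\centering
\caption{Sample complexity for $m=1$, in units of $|\cS||\cA|/\epsilon^2$, omitting logarithms and a KL term independent of $\epsilon$. Here $\zeta$ is the smallest positive nominal probability.}
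\label{tab}
\begin{tabular}{llll}
\toprule
Set & \cite{gg}, against $V^\diamond$ & This paper, against $V^*$ & Lower bound\\
\midrule
TV, $\rho\le1/2$ & $H^5$ & $H^3\min\{H,\rho^{-2}\}$ & $H^3\min\{H,\rho^{-1}\}$\\
$\chi^2$, $\rho>0$ & $H^5(\rho^{-2}+\rho)$ & $H^4(1+\rho H)$ & $H^4(1+\rho H)$\\
KL, $\rho\le1$ & $H^5/(\rho\zeta)^2$ & $H^4(1+\rho H+\rho/\zeta)$ & $H^4(1+\rho H)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Other Related Works}
\textbf{CMDP:} Without model uncertainty, near-optimal generative-model bounds are known for constrained MDPs~\cite{vaswani} and for multi-objective MDPs~\cite{ywang}. Their horizon dependence rests on the total-variance argument of~\cite{azar}, which we also use.

\textbf{Robust MDP:} Robust dynamic programming goes back to~\cite{iyengar,nilim}. For discounted problems, Shi et al.~\cite{shi} found the minimax TV rate, using a $1/\rho$ bound on the span of the value function. They also found the $\chi^2$ rate outside an intermediate range of radii. The finite-horizon TV rate appears in~\cite{shigames}. The sharpest KL bounds we know are due to Wang et al.~\cite{wangkl}. From~\cite{shi,wangkl} we take the idea of charging estimation error to the variance under the adversary's kernel.

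\textbf{RCMDP:} The works~\cite{epigraph,rnpg,ghosh,ma} optimize over Markov policies. Ganguly and Ghosh~\cite{gg} showed that this class is too small, and we follow their formulation with a dynamic adversary.

\textbf{Promised values:} Recursions on sets of achievable values are classical in repeated games~\cite{aps}. They have been used for multi-objective stochastic games~\cite{chen}, for nested risk constraints~\cite{chow}, and for constrained planning~\cite{mcmahan,gan}. Proposition~\ref{prop:K} is an instance of this known principle. What we add is a way to run the recursion from samples at a near-optimal rate.

\section{Problem Formulation}
\textbf{Robust CMDP}: The state set $\cS$ and action set $\cA$ are finite, the horizon is $H$, and the initial state is $s_1$. Let $k=m+1$. The reward and the utilities form a deterministic payoff vector $f_h(s,a)\in[0,1]^k$, whose coordinate $0$ is the reward. Payoffs in $[-1,1]$ reduce to this case by rescaling. Throughout, (\ref{eq:problem}) is assumed feasible.

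\textbf{Uncertainty Set on models}: For a distribution $P$ on $\cS$ and $\rho>0$, let $\cB(P,\rho)=\{Q\in\Delta(\cS):D(Q,P)\le\rho\}$, where $D(Q,P)$ is one of
\[
\tfrac12\|Q-P\|_1\ \ \text{(TV)},\qquad
\sum_s\frac{(Q(s)-P(s))^2}{P(s)}\ \ (\chi^2),\qquad
\sum_sQ(s)\log\frac{Q(s)}{P(s)}\ \ \text{(KL)}.
\]
A \emph{model} $M=(P,\rho)$ consists of kernels $P_{h,s,a}$ and a radius. Its uncertainty sets are $\cP^M_{h,s,a}=\cB(P_{h,s,a},\rho)$. An adversary $\xi$ sees $(s_1,a_1,\dots,s_h,a_h)$ and then picks the law of $s_{h+1}$ from $\cP^M_{h,s_h,a_h}$. The value vector $V^\pi_M\in[0,H]^k$ has coordinates
\[
V^\pi_{M,j}=\min_\xi\E^{\pi,\xi}\sum_{h=1}^Hf_{h,j}(s_h,a_h),
\]
so each coordinate has its own adversary. The true model is $M^0=(P^0,\rho)$, and $V^\pi=V^\pi_{M^0}$.

A policy may keep a private random memory. This does not enlarge the policy class: the conditional law of $a_h$ given the history does not depend on $\xi$, and it defines an equivalent history-dependent policy (Kuhn's theorem).

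\textbf{Generative Model}: The kernel $P^0$ is unknown. A query $(h,s,a)$ returns $f_h(s,a)$ and an independent draw from $P^0_{h,s,a}$.

\textbf{Notation and dual forms}: For $u:\cS\to\R$, let $Pu$ and $\sigma_P(u)$ be its mean and standard deviation under $P$. Let $\spn(u)=\max u-\min u$, $u\wedge\eta=\min\{u,\eta\}$, and $\cL_{P,\rho}u=\min_{Q\in\cB(P,\rho)}Qu$. We write $\cL^M_{h,s,a}$ for the operator of $\cP^M_{h,s,a}$ and drop indices that are clear. Operators and inequalities act coordinatewise on vectors. A scalar added to a vector is added to each coordinate. The operator $\cL$ is monotone and concave, and it commutes with adding constants. We use the known identities~\cite{iyengar,shi}
\begin{align}
\text{TV:}\quad \cL_{P,\rho}u&=\max_{\eta\in[\min u,\max u]}\{P(u\wedge\eta)-\rho\spn(u\wedge\eta)\},\label{eq:tvdual}\\
\chi^2\text{:}\quad \cL_{P,\rho}u&=\max_{\eta\in[\min u,\max u]}\{P(u\wedge\eta)-\sqrt\rho\,\sigma_P(u\wedge\eta)\}.\label{eq:chidual}
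\end{align}
The objective in (\ref{eq:tvdual}) is piecewise linear, so it is maximized at a value of $u$. For $\rho\ge1$ both sides of (\ref{eq:tvdual}) equal $\min u$.

\subsection{Policies that track the budget can be sub-optimal}
\begin{lemma}\label{lem:budget}
For $\chi^2$ or KL sets and every $\rho>0$, there is $c_\rho>0$ with the following property. For each $H\ge3$, some RCMDP with one constraint has $V^*=(H-2)/2$ and $V^\diamond\le V^*/2$. Moreover, every feasible policy that depends only on the step, the state and the utility collected so far earns at most $(1-c_\rho)V^*$.
\end{lemma}
The proof is in Appendix~\ref{app:budget}. In the example, the right action depends on what the adversary could have done at the previous step. The collected utility does not record this.

\section{Promise-Augmented RCMDP}
We augment the state with a \emph{promise}, the vector of worst-case values that the policy has committed to deliver from now on. Fix a model $M$. A \emph{selection} from sets $(K(s))_{s\in\cS}$ is a map $z:\cS\to\R^k$ with $z(s)\in K(s)$ for all $s$. Define $K_{H+1}(s)=(-\infty,0]^k$ and
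\begin{equation}\label{eq:K}
K_h(s)=\operatorname{conv}\{f_h(s,a)+\cL_{h,s,a}z:\ a\in\cA,\ z\text{ a selection from }K_{h+1}\}.
\end{equation}

\begin{proposition}\label{prop:K}
The set $K_h(s)$ is convex and downward closed. It consists exactly of the vectors dominated by the value vector of some policy started at $(h,s)$.
\end{proposition}
\begin{proof}
We use backward induction. Subtracting a fixed nonnegative vector from a selection gives a selection, so $K_h(s)$ is downward closed.

The adversary optimizes separately after each $(a,s')$. Hence the value vector of a policy is $\sum_a\pi(a)[f_h(s,a)+\cL_{h,s,a}z^a]$, where $z^a(s')$ is the value vector of its continuation (see \cite[Fact~1]{gg}). This vector lies in $K_h(s)$.

Conversely, take a convex combination in (\ref{eq:K}) and replace all selections that share an action by their weighted average. The average is a selection, and by concavity of $\cL$ no coordinate of the combination decreases. Now choose continuation policies by the induction hypothesis.
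\end{proof}

\paragraph{Why fresh samples are not enough.}
In an unconstrained robust MDP, the continuation value at step $h$ is independent of the step-$h$ samples. In (\ref{eq:K}) the selection is a decision variable, and the best selection depends on those samples. A union bound over all selections would cost an extra factor $|\cS|$, and enumerating them would take exponential time. The next section avoids both costs.

\section{Algorithm}
Fix $\epsilon\in(0,H]$ and $\delta\in(0,1)$. Put $n=\lceil48H^2/\epsilon\rceil$, $\theta=H/n$ and $\cG=\{0,\theta,\dots,H\}$. We first describe a planner for an arbitrary model $M=(P,\rho)$.

\paragraph{A finite dual family.}
Let $\psi(t)$ be $|t-1|/2$, $(t-1)^2$ or $t\log t-t+1$ for TV, $\chi^2$ or KL, respectively. Define
\[
\phi_{\lambda,\eta}(x)=\eta-\lambda\rho+\inf_{t\ge0}\{t(x-\eta)+\lambda\psi(t)\},\qquad
\Phi=\{\phi_{\lambda,\eta}:\ \eta\in\cG,\ \lambda\rho\in\cG\setminus\{0\}\}.
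\]
For TV these functions can equal $-\infty$, and we use the convention $0\cdot(-\infty)=-\infty$. Let $\tilde\cL_{P,\rho}u=\max\{0,\max_{\phi\in\Phi}P\phi(u)\}$.

\begin{lemma}\label{lem:dual}
For every distribution $P$ and every $u:\cS\to[0,H]$,
\[
\cL_{P,\rho}u-2\theta\le\max_{\phi\in\Phi}P\phi(u)\le\tilde\cL_{P,\rho}u\le\cL_{P,\rho}u .
\]
\end{lemma}
The proof is in Appendix~\ref{app:plan}.

\paragraph{Menus and promises.}
Let $\cW$ be the set of probability vectors in $\R^k$ whose entries are multiples of $1/(kn)$. Start from $X_{H+1}(s)=\{0\}$. Given $X_{h+1}$, each tuple $(w,\phi_0,\dots,\phi_m)\in\cW\times\Phi^k$ defines one selection by
\begin{equation}\label{eq:menu}
z(s')\in\arg\max_{x\in X_{h+1}(s')}\ \sum_jw_j\phi_j(x_j),\qquad s'\in\cS,
\end{equation}
with ties broken lexicographically. These selections form the \emph{menu} $\cZ_h$. It has at most $(kn+1)^{3k}$ elements, and \emph{it depends only on the kernels of steps after $h$}.

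Let $X_h(s)$ be the set of $x\in\cG^k$ for which some distribution $\mu_{h,s,x}$ on $\cA\times\cZ_h$ satisfies
\begin{equation}\label{eq:lp}
\E_{(a,z)\sim\mu_{h,s,x}}\big[f_h(s,a)+\tilde\cL_{h,s,a}z\big]\ge x .
\end{equation}
This is a linear feasibility problem. By induction, $0\in X_h(s)\subseteq[0,H-h+1]^k$.

Each $x\in X_1(s_1)$ defines a policy $\pi_x$. It starts with the promise $x_1=x$. At step $h$ it draws $(a_h,z)\sim\mu_{h,s_h,x_h}$, plays $a_h$, and sets $x_{h+1}=z(s_{h+1})$.

\begin{lemma}[The menu is sufficient]\label{lem:menu}
For every distribution $P$ and every selection $z$ from $X_{h+1}$, some distribution of $z'\in\cZ_h$ satisfies $\E\,\tilde\cL_{P,\rho}z'\ge\cL_{P,\rho}z-3\theta$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:dual}, choose $\phi_j\in\Phi$ with $P\phi_j(z_j)\ge\cL z_j-2\theta$ for each $j$. For $w\in\cW$, let $z'$ be the menu element of $(w,\phi_0,\dots,\phi_m)$. It maximizes (\ref{eq:menu}) at every state. Hence all $\phi_j(z'_j(s'))$ are finite, and
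\[
\langle w,\tilde\cL z'\rangle\ge P\sum_jw_j\phi_j(z_j')\ge P\sum_jw_j\phi_j(z_j)\ge\langle w,\cL z\rangle-2\theta .
\]
Every probability vector is within $\ell_1$ distance $1/n$ of $\cW$, and $\|\tilde\cL z'-\cL z\|_\infty\le H$. Therefore $\max_{z'\in\cZ_h}\langle w,\tilde\cL z'-\cL z\rangle\ge-3\theta$ for every probability vector $w$. The minimax theorem for matrix games gives the claim.
\end{proof}

\begin{lemma}[Planning]\label{lem:plan}
For every $y\in K_h(s)$ there is $x\in X_h(s)$ with $x\ge y-4(H-h+1)\theta$.
\end{lemma}
\begin{proof}
The case $h=H+1$ is clear. For $h\le H$, write $y$ as a convex combination as in (\ref{eq:K}). By induction, each selection in it can be replaced by a selection from $X_{h+1}$ at a loss of $4(H-h)\theta$. By Lemma~\ref{lem:menu}, that selection can be replaced by a distribution on $\cZ_h$ at a further loss of $3\theta$. The resulting left side of (\ref{eq:lp}) lies in $[0,H]^k$. Round it down to $\cG^k$.
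\end{proof}

\paragraph{Sampling and the empirical model.}
PVI draws $N$ samples at each $(h,s,a)$, so $N_{\rm tot}=N|\cS||\cA|H$. Let
\[
\iota=\log\frac{8kH|\cS||\cA|\,(kn+1)^{3k}\,\big((n+1)^2+|\cS|\big)}{\delta},\qquad \nu=3\sqrt{\iota/N}.
\]
For $\chi^2$ and KL we plan with the given radius and set $\beta=0$. For TV we enlarge the radius by
\begin{equation}\label{eq:beta}
\beta=2\nu\sqrt\rho+4\nu^2\quad\text{if }\rho\le H^{-1/2},\qquad\qquad \beta=\nu\quad\text{if }\rho>H^{-1/2}.
\end{equation}

\begin{algorithm}[h]
\caption{PVI: Promise Value Iteration}
\begin{algorithmic}[1]
\STATE Form the empirical kernels $\hat P_{h,s,a}$ from $N$ samples each, and let $\hat M=(\hat P,\rho+\beta)$.
\FOR{$h=H,\dots,1$}
\STATE In $\hat M$, compute $\cZ_h$ by (\ref{eq:menu}), and all $X_h(s)$ and $\mu_{h,s,x}$ by (\ref{eq:lp}).
\ENDFOR
\STATE Among the $x\in X_1(s_1)$ with $x_j\ge b_j-\epsilon/2$ for all $j\ge1$, let $\hat x$ have the largest reward coordinate. If there is no such $x$, let $\hat x=0$.
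\STATE \textbf{Output} $\hat\pi=\pi_{\hat x}$.
\end{algorithmic}
\end{algorithm}

After sampling, PVI takes $\mathrm{poly}(|\cS|,|\cA|)\,(2kH^2/\epsilon)^{\cO(k)}$ time, where arithmetic operations and exponentials have unit cost.

\section{Results}
\subsection{Main Results}
Below, $C$ and $c$ are absolute positive constants, and $\Lambda=k\log(2kH^2/\epsilon)+\log(|\cS||\cA|/\delta)$. Note that $\iota=\cO(\Lambda)$.

\begin{theorem}[TV uncertainty]\label{thm:tv}
Let $\rho\in(0,1]$ and
\[
N_{\rm tot}\ge C\,k^2\Lambda\,\frac{|\cS||\cA|H^3\min\{H,\rho^{-2}\}}{\epsilon^2}.
\]
Then, with probability at least $1-\delta$, PVI returns an $\epsilon$-solution, simultaneously for all feasible threshold vectors $b$.
\end{theorem}

\begin{theorem}[$\chi^2$ uncertainty]\label{thm:chi}
For every $\rho>0$, the same conclusion holds if
\[
N_{\rm tot}\ge C\Lambda\,\frac{|\cS||\cA|H^4(1+\rho H)}{\epsilon^2}.
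\]
\end{theorem}

\begin{theorem}[KL uncertainty]\label{thm:kl}
Let $\zeta$ be the smallest positive entry of $P^0$. For every $\rho>0$, the same conclusion holds if
\[
N_{\rm tot}\ge C\Lambda|\cS||\cA|\left[\frac{H^4}{\epsilon^2}\Big(1+(e^\rho-1)H+\frac{\min\{\rho,1\}}{\zeta}\Big)+\frac H\zeta\right].
\]
When $\rho\ge\log(2/\zeta)$, the first term in the square brackets can be dropped.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $|\cS|,|\cA|\ge2$, $H\ge4$ and $\epsilon\le1/2400$. Suppose that an algorithm makes at most $T$ adaptive queries and returns an $\epsilon$-solution with probability at least $7/8$ on every instance. Then
\[
T\ge\frac{c|\cS||\cA|}{\epsilon^2}\times
\begin{cases}
H^3\min\{H,\rho^{-1}\}&\text{for TV with }\rho\le1/2,\\
H^4(1+\rho H)&\text{for }\chi^2,\\
H^4(1+\rho H)/\log^2H&\text{for KL with }\rho\le1.
\end{cases}
\]
The hard instances have vacuous constraints. For KL they have $\zeta\ge c/\max\{|\cS|,H\}$.
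\end{theorem}

The upper bounds are proved in Section~\ref{sec:analysis} and Appendices~\ref{app:conc}--\ref{app:kl}. Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}.

\paragraph{On the benchmark.}
A policy that meets the threshold on every trajectory is feasible for (\ref{eq:problem}), so $V^\diamond\le V^*$ whenever $V^\diamond$ is defined. Our conclusion therefore implies the one in~\cite{gg}. We do not need their per-step feasibility assumption.

\paragraph{Comparison with prior work.}
Table~\ref{tab} gives the comparison with~\cite{gg}. The dependence on the radius is also sharper than in the best unconstrained bounds we know. Those bounds concern discounted problems, so read $H$ as the effective horizon and measure each bound relative to the non-robust rate. For $\rho<1$, the overhead is $1+\sqrt\rho H$ for $\chi^2$~\cite{shi}, and $1+\sqrt\rho H+\min\{e^{\rho/\zeta},\sqrt\rho/\zeta\}$ for KL~\cite{wangkl}. Ours are $1+\rho H$ and $1+\rho H+\rho/\zeta$. Our theorems cover the episodic setting only.

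\paragraph{Lower bounds.}
The TV case of Theorem~\ref{thm:lower} is essentially known~\cite{shigames}. The other two cases are episodic counterparts of bounds in~\cite{shi,wangkl}. For fixed $m$ and up to logarithms, PVI is minimax optimal in the following regimes:
\begin{itemize}
\item $\chi^2$ with any radius;
\item TV with $\rho\le1/H$ or with constant $\rho\le1/2$;
\item KL with $\rho\le1$ and $|\cS|\le H$, over instances with $\zeta\ge c/H$.
\end{itemize}
In these regimes, constraints do not increase the horizon dependence.

\subsection{Analysis}\label{sec:analysis}
\paragraph{From one-step errors to values.}
Say that a model $M$ \emph{$(\alpha,\kappa)$-transfers} to a model $M'$ if
\begin{equation}\label{eq:transfer}
\cL^M_{h,s,a}u\le Qu+\alpha\,\sigma_Q(u)+\kappa
\end{equation}
holds for all $(h,s,a)$, all $Q\in\cP^{M'}_{h,s,a}$, and every coordinate $u$ of every element of the menu $\cZ_h$ of $M$.

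\begin{lemma}[Promises are nearly kept]\label{lem:transfer}
Suppose that $M$ $(\alpha,\kappa)$-transfers to $M'$, with $0\le\alpha\le1/(2\sqrt H)$ and $\kappa\ge0$. Then each policy $\pi_x$ planned in $M$ satisfies $V^{\pi_x}_{M'}\ge x-2\alpha H^{3/2}-2\kappa H$.
\end{lemma}
The proof is in Appendix~\ref{app:plan}.

\paragraph{Concentration on the menus.}
Let $M^+=(P^0,\rho+2\beta)$. The planner is run on $M^+$ only in the analysis.

\begin{lemma}[One-step errors]\label{lem:step}
Let $\nu\le1/2$, and for KL let $\nu\le\sqrt\zeta/16$. With probability at least $1-\delta$, $\hat M$ transfers to $M^0$ and $M^+$ transfers to $\hat M$, with the following parameters.
\begin{enumerate}[label=(\alph*)]
\item TV: $(\alpha,\kappa)=(\nu,0)$ if $\rho\le H^{-1/2}$, and $(0,0)$ otherwise.
\item $\chi^2$: $\alpha=\nu$ and $\kappa=(2\nu\sqrt\rho+\nu^2)H+\theta$.
\item KL: $\alpha=\cO\big(\nu\sqrt{1+\min\{\rho,1\}/\zeta}\big)$ and $\kappa=\cO\big(\nu\sqrt{e^\rho-1}+\nu^2e^\rho\big)H+2\theta$. If $\rho\ge\log(2/\zeta)$, one may take $(\alpha,\kappa)=(0,0)$.
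\end{enumerate}
\end{lemma}
The three parts are proved in Appendices~\ref{app:tv}--\ref{app:kl}.

\paragraph{The cost of enlarging the radius.}
For a fixed policy, (\ref{eq:tvdual}) bounds the loss from enlarging the TV radius by $\beta H^2$. A smaller loss is possible if we may change the policy.

\begin{lemma}[Sensitivity to the radius]\label{lem:radius}
For TV sets, let $K$ and $K'$ be the sets (\ref{eq:K}) of the models $(P,\rho)$ and $(P,\rho+\beta)$, where $\rho\in(0,1]$ and $\beta\ge0$. Then
\[
K_1(s)\subseteq K_1'(s)+\Gamma,\qquad\Gamma=6(k+2)\,\beta H\min\{H,\rho^{-1}\}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:tv}. For $\chi^2$ and KL we have $M^+=M^0$, and we set $\Gamma=0$.

\paragraph{Violation and reward bounds.}
Work on the event of Lemma~\ref{lem:step}, which does not involve $b$. Let $E=2\alpha H^{3/2}+2\kappa H$. We check below that
\begin{equation}\label{eq:total}
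\Gamma+E+8H\theta\le\epsilon/2 .
\end{equation}
Since $\epsilon\le H$, this also gives $\alpha\le1/(2\sqrt H)$. Let $\pi^*$ solve (\ref{eq:problem}); a solution exists by compactness.

By Proposition~\ref{prop:K} and Lemmas~\ref{lem:radius} and~\ref{lem:plan}, the planner for $M^+$ has an initial promise $x^+\ge V^{\pi^*}-\Gamma-4H\theta$. By Lemma~\ref{lem:transfer}, the policy $\pi_{x^+}$ has value at least $x^+-E$ in $\hat M$. Applying Proposition~\ref{prop:K} and Lemma~\ref{lem:plan} in $\hat M$, the planner for $\hat M$ has an initial promise
\[
x\ge x^+-E-4H\theta\ge V^{\pi^*}-\epsilon/2 .
\]
This $x$ is eligible in Line~5. Hence $\hat x_0\ge V^*-\epsilon/2$ and $\hat x_j\ge b_j-\epsilon/2$ for $j\ge1$. Finally, Lemma~\ref{lem:transfer} applied from $\hat M$ to $M^0$ gives $V^{\hat\pi}\ge\hat x-E\ge\hat x-\epsilon/2$. So $\hat\pi$ is an $\epsilon$-solution.

\paragraph{Sample size.}
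The terms of (\ref{eq:total}) that contain $\theta$ sum to at most $12H\theta\le\epsilon/4$. It remains to bound the other terms by $\epsilon/4$.

For TV with $\rho>H^{-1/2}$, they equal $\Gamma=\cO(k\nu H/\rho)$. So $N\ge Ck^2\Lambda H^2/(\rho\epsilon)^2$ suffices.

In the other cases they are $\cO(\nu H^{3/2}\sqrt R+\nu^2H^2R)$, where
\[
R=k^2\ \ \text{(TV)},\qquad R=1+\rho H\ \ (\chi^2),\qquad R=1+(e^\rho-1)H+\frac{\min\{\rho,1\}}\zeta\ \ \text{(KL)}.
\]
For TV we used $\sqrt\rho\min\{H,\rho^{-1}\}\le\sqrt H$. As $\epsilon\le H$, it suffices that $N\ge C\Lambda RH^3/\epsilon^2$.

These choices give $\nu\le1/2$. For KL, $N\ge C\Lambda/\zeta$ gives $\nu\le\sqrt\zeta/16$, and nothing more is needed when $\rho\ge\log(2/\zeta)$. This proves Theorems~\ref{thm:tv}--\ref{thm:kl}.\hfill$\square$

\subsection{Extension: Zero Violation}
\begin{corollary}
Suppose that some policy has $V^\pi_j\ge b_j+\gamma$ for all $j\ge1$, where $\gamma\in(0,H]$ is known. Run PVI with accuracy $\epsilon'=\epsilon\gamma/(2H)$, the corresponding sample size, and thresholds $b_j+\epsilon'$. With probability at least $1-\delta$, the output satisfies all constraints of (\ref{eq:problem}) exactly and has reward at least $V^*-\epsilon$.
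\end{corollary}
\begin{proof}
By convexity, $K_1(s_1)$ contains $(1-t)V^{\pi^*}+tV^\pi$ for $t=\epsilon/(2H)$. This vector meets the tightened thresholds, and its reward is at least $V^*-\epsilon/2$. Apply the relevant theorem to the tightened problem and use $\epsilon'\le\epsilon/2$.
\end{proof}

\section{Conclusion and Future Works}
The optimum of an RCMDP over all history-dependent policies can be learned in polynomial time, and in several regimes this is statistically no harder than the unconstrained problem. Some gaps remain. For TV with $1/H<\rho\le1/2$, our bounds differ by the factor $\min\{\rho H,1/\rho\}\le\sqrt H$. For KL we do not show that the term $\rho/\zeta$ is necessary. The running time is exponential in the number of constraints and has a large degree even for one. We report no experiments, and a practical implementation is left for future work.

\appendices

\section{Proof of Lemma~\ref{lem:budget}}\label{app:budget}
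\paragraph{Instance.}
Let $b=(H-2)/2$. Nothing is paid in the first two steps. At step~1 the agent moves deterministically to its choice of $s_A$ or $s_B$. At step~2 the nominal kernel sends $s_A$ to $s_r$ or $s_\circ$, and sends $s_B$ to $s_g$ or $s_\circ$, with probability $1/2$ each. These three states are absorbing. The (reward, utility) payoff is $(1,0)$ at $s_r$ and $(0,1)$ at $s_g$. At $s_\circ$ the agent picks either payoff at each step. Only step~2 is uncertain. There the probability of $s_\circ$ ranges over $[1-p,p]$, for some $p=p(\rho)>1/2$.

We measure values in units of $H-2$. Let $q_A$ and $q_B$ be the expected fractions of steps at $s_\circ$ on which $(0,1)$ is picked, after arriving through $s_A$ and $s_B$. The two branches have value vectors
\[
\big(1-pq_A,\ (1-p)q_A\big)\qquad\text{and}\qquad\big((1-p)(1-q_B),\ 1-p(1-q_B)\big).
\]
Their coordinate sums are $1-(2p-1)q_A$ and $1-(2p-1)(1-q_B)$, so $V^*\le1/2$. Mixing the branches equally with $q_A=0$ and $q_B=1$ gives equality. A policy that meets the threshold on every trajectory must avoid $s_A$ and have $q_B\ge1/2$. Such policies exist, and they earn at most $1/4$.

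\paragraph{Policies that track the budget.}
Such a policy has $q_A=q_B=q$. Suppose it is feasible, picks $s_B$ with probability $t$, and earns $1/2-d$. The coordinate sums give $d\ge(2p-1)\ell$, where $\ell=1-tq-(1-t)(1-q)\ge0$.

Its reward is at most $1-tq$, and its utility is at most $1-(1-t)(1-q)$. So $tq$ and $(1-t)(1-q)$ are both at most $1/2+d$. Their product is at most $1/16$, so one of them is at most $1/4$. Thus $\ell\ge1/4-d$, which yields $d\ge(2p-1)/8$. Take $c_\rho=(2p-1)/4$.\hfill$\square$

\section{Proofs of Lemmas~\ref{lem:dual} and~\ref{lem:transfer}}\label{app:plan}
\begin{proof}[Proof of Lemma~\ref{lem:dual}]
We discretize the standard Lagrangian dual~\cite{bental}. Extend $D(\cdot,P)$ to nonnegative vectors $Q$. For TV use $\frac12\|Q-P\|_1$. Otherwise use $\sum_sP(s)\psi(Q(s)/P(s))$, with $Q$ restricted to the support of $P$. Consider
\[
Qu+\lambda\big(D(Q,P)-\rho\big)+\eta\Big(1-\sum_sQ(s)\Big).
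\]
For $\lambda>0$, minimizing state by state shows that its infimum over $Q\ge0$ is $P\phi_{\lambda,\eta}(u)$. For TV, a state with $P(s)=0$ contributes $0$ if $u(s)\ge\eta-\lambda/2$ and $-\infty$ otherwise, which agrees with our convention. Weak duality and $\cL u\ge0$ give the upper bounds.

Since $\rho>0$, Slater's condition holds. So the dual optimum equals $\cL u$ and is attained at some $\lambda^*\ge0$ and $\eta^*\in\R$. Taking $Q=P$ shows $\lambda^*\rho\le Pu-\cL u\le H$. We move this pair to the grid in three steps.

First, round $\lambda^*\rho$ up to $\cG\setminus\{0\}$. As $D\ge0$, this costs at most $\theta$.

Second, write
\[
\phi_{\lambda,\eta}(x)=x-\lambda\rho+\inf_{t\ge0}\{(t-1)(x-\eta)+\lambda\psi(t)\}.
\]
The infimum is a nonpositive concave function of $x-\eta$ that vanishes at $0$. Hence projecting $\eta^*$ onto $[0,H]$ costs nothing.

Third, round $\eta$ down to $\cG$. As $1-\sum_sQ(s)\le1$, this costs at most $\theta$.
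\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Fix a coordinate $j$ and an adversary for $M'$. Let $Y_h=\sum_{i<h}f_{i,j}(s_i,a_i)+x_{h,j}\in[0,H]$. Then $Y_1$ is the promised value and $Y_{H+1}$ is the realized total. Let $\bar Y_h$ and $v_h$ be the conditional mean and variance of $Y_{h+1}$, given everything that precedes the draw of $(a_h,z)$.

Combine (\ref{eq:lp}), $\tilde\cL\le\cL$ and (\ref{eq:transfer}), where $Q$ is the adversary's choice. By Jensen's inequality and the law of total variance, the conditional mean of $\sigma_Q(z_j)$ is at most $\sqrt{v_h}$. Therefore
\[
Y_h\le\bar Y_h+d_h,\qquad d_h:=\alpha\sqrt{v_h}+\kappa .
\]
With $d=\sum_h\E d_h$, this gives $\E Y_{H+1}\ge Y_1-d$. It also gives $Y_h^2-\bar Y_h^2\le2Hd_h$, so
\[
\sum_h\E v_h=\E Y_{H+1}^2-Y_1^2+\sum_h\E(Y_h^2-\bar Y_h^2)\le H^2+2Hd\le(H+d)^2 .
\]
By Cauchy--Schwarz, $d\le\kappa H+\alpha\sqrt H(H+d)$. As $\alpha\sqrt H\le1/2$, we get $d\le2\kappa H+2\alpha H^{3/2}$.
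\end{proof}

\section{The Good Event}\label{app:conc}
Call two distributions $P,P'$ \emph{close on} $v:\cS\to\R$ if
\begin{equation}\label{eq:close}
\begin{aligned}
|Pv-P'v|&\le\nu\min\{\sigma_P(v),\sigma_{P'}(v)\}+\nu^2\spn(v),\\
|\sigma_P(v)-\sigma_{P'}(v)|&\le\nu\spn(v).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:conc}
Fix $v$, and let $\hat P$ be the empirical law of $N\ge2$ independent draws from $P$. Then $P$ and $\hat P$ are close on $v$ with probability at least $1-4e^{-\iota}$.
\end{lemma}
\begin{proof}
We may assume $\min v=0$ and $\max v=1$. Let $\hat\sigma^2$ be the unbiased sample variance. By Bernstein's inequality and \cite[Theorem~10]{mp}, respectively, each of
\[
|\hat Pv-Pv|\le\sigma_P(v)\sqrt{2\iota/N}+\frac{2\iota}{3N},\qquad
|\hat\sigma-\sigma_P(v)|\le\sqrt{\frac{2\iota}{N-1}}
\]
fails with probability at most $2e^{-\iota}$. Since $|\hat\sigma-\sigma_{\hat P}(v)|\le1/N$ and $\iota\ge1$, the second line of (\ref{eq:close}) follows. Substituting it into Bernstein's bound gives the first line, because $\sqrt2/3+2/27<1$.
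\end{proof}

For $u:\cS\to\cG$ we define \emph{test functions}. For TV and $\chi^2$ they are $u\wedge\eta$ with $\eta\in\cG$. For KL they are the indicators of single states and the functions $\lambda\min\{e^{(\eta-u)/\lambda},e^{\rho+2}\}$ with $\eta\in\cG$ and $\lambda\rho\in\cG\setminus\{0\}$. There are at most $(n+1)^2+|\cS|$ of them.

Let $\cE$ be the event that, for all $(h,s,a)$, the distributions $P^0_{h,s,a}$ and $\hat P_{h,s,a}$ are close on the test functions of every coordinate of every element of the step-$h$ menus of $M^+$ and $\hat M$. The first menu is deterministic, and the second depends only on samples from later steps. Condition on those samples, apply Lemma~\ref{lem:conc}, and take a union bound. The choice of $\iota$ gives $\Pr(\cE)\ge1-\delta$.

In Appendices~\ref{app:tv}--\ref{app:kl} we prove (\ref{eq:transfer}) on $\cE$. The pair $(M,M')$ is $(\hat M,M^0)$ or $(M^+,\hat M)$. We fix $(h,s,a)$, write $P$ and $P'$ for the kernels of $M$ and $M'$ there, and take $u$ and $Q$ as in (\ref{eq:transfer}).

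We use two elementary facts. First, applying an $L$-Lipschitz map to $u$ multiplies its standard deviation and its span by at most $L$. Second, for $a\ge0$ and $b>0$,
\begin{equation}\label{eq:hel}
(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b\le(a-b)^2/b .
\end{equation}
For $\chi^2$ and KL, (\ref{eq:hel}) gives $\|\sqrt Q-\sqrt{P'}\|_2\le\sqrt\rho$, and hence
\begin{equation}\label{eq:sd}
\sigma_{P'}(u)\le\|\sqrt{P'}\,(u-Qu)\|_2\le\sigma_Q(u)+\sqrt\rho\,H .
\end{equation}

\section{Proofs for Theorem~\ref{thm:tv} (TV Uncertainty Set)}\label{app:tv}
\subsection{Proof of Lemma~\ref{lem:step}(a)}
Let $\rho'\le\rho+\beta$ be the radius of $M'$, so that $M$ has radius $\rho'+\beta$. Let $v=u\wedge\eta$, with $\eta\in\cG$, attain (\ref{eq:tvdual}) for $M$. Since $P'v-\rho'\spn(v)\le Qv\le Qu$, closeness gives
\[
\cL^Mu=Pv-(\rho'+\beta)\spn(v)\le Qu+\nu\sigma_{P'}(v)+(\nu^2-\beta)\spn(v).
\]
If $\rho>H^{-1/2}$, then $\beta=\nu$. The right side is then at most $Qu$, because $\sigma_{P'}(v)\le\spn(v)/2$ and $\nu\le1/2$.

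Otherwise, (\ref{eq:beta}) gives $\sqrt{\rho'}\le\sqrt\rho+2\nu$, so $\nu\sqrt{\rho'}+\nu^2\le\beta$. Also
\[
\sigma_{P'}(v)^2\le P'(v-Qv)^2\le\sigma_Q(v)^2+\rho'\spn(v)^2 .
\]
Hence $\cL^Mu\le Qu+\nu\sigma_Q(v)\le Qu+\nu\sigma_Q(u)$.\hfill$\square$

\subsection{A clipping lemma}
\begin{lemma}\label{lem:clip}
For every distribution $P$, radius $\rho'>0$ and $y:\cS\to[0,\infty)^k$, there is $c:\cS\to[0,1]$ such that every $Q$ in the TV ball $\cB(P,\rho')$ satisfies
\[
Q[(1-c)y]\le Py\qquad\text{and}\qquad Qc\le(k+1)\rho' .
\]
\end{lemma}
\begin{proof}
By continuity, there is $\tau_j\ge0$ with $P(y_j-\tau_j)_+=\rho'\tau_j$. Let $c_j=(y_j-\tau_j)_+/y_j$, with $0/0=0$. If $\tau_j>0$, then $Pc_j\le P(y_j-\tau_j)_+/\tau_j=\rho'$. If $\tau_j=0$, then $Py_j=0$, so $Pc_j=0$.

Put $c=\max_jc_j$. Then $Qc\le Pc+\rho'\le(k+1)\rho'$, and
\[
Q[(1-c)y_j]\le Q(y_j\wedge\tau_j)\le P(y_j\wedge\tau_j)+\rho'\tau_j=Py_j .\qedhere
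\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:radius}}
Let $\rho'=\rho+\beta$. By (\ref{eq:tvdual}), $\cL_{P,\rho'}u\ge\cL_{P,\rho}u-\beta H$ for $u:\cS\to[0,H]$. So every policy loses at most $\beta H^2$, which settles the case $\rho\le1/H$. Assume $\rho>1/H$. If $\beta>\rho$, then $\Gamma\ge H$ and the claim is trivial. So assume also $\rho'\le2\rho$.

\emph{Step 1 (all states have nearly the same set).} This step is a set-valued form of the span bound in~\cite{shi}. Let $I_h=\bigcap_sK_h(s)$ and $I_h'=\bigcap_sK'_h(s)$. These sets are convex and downward closed. Constant selections show that $I_{h+1}\subseteq I_h$ and $I'_{h+1}\subseteq I'_h$. We claim that
\begin{equation}\label{eq:core}
K_h(s)\subseteq I_h+1/\rho .
\end{equation}
This is clear for $h=H+1$. Let $z$ be a selection from $K_{h+1}$, and write $P=P_{h,s,a}$. The coordinatewise minimum $\min z$ lies in $I_{h+1}$, and $Pz\in I_{h+1}+1/\rho$ by induction. The ball contains the mixture of $P$ with any point mass of weight $\rho$. Hence
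\[
f_h(s,a)+\cL_{P,\rho}z\le1+(1-\rho)Pz+\rho\min z\in I_{h+1}+1/\rho .
\]
Taking convex hulls proves (\ref{eq:core}).

\emph{Step 2 (an invariant on a window).} Let $T=\lceil1/\rho\rceil$, $\omega=\beta/\rho$ and $L=3/\rho$, so that $L\ge1/\rho+T$. Suppose that, for some $t$ and $e\ge0$, we have $K_t(s)\subseteq K_t'(s)+e$ for all $s$. For $\max\{1,t-T\}\le h\le t$, put $e_h=e+(t-h)(k+1)\rho'\omega L$. We will show that each $x\in K_h(s)$ has a vector $y\ge0$ with
\begin{equation}\label{eq:inv}
x+y\in I_t+1/\rho+(t-h)\qquad\text{and}\qquad x-\omega y-e_h\in K_h'(s).
\end{equation}
We first note a consequence. The first inclusion gives $x+y-L-e_h\in I_t-e\subseteq I_t'\subseteq K_h'(s)$. Average this point with $x-\omega y-e_h$, using weights proportional to $\omega$ and $1$. The vector $y$ cancels, and downward closure gives
\begin{equation}\label{eq:reset}
x-\omega L-e_h\in K_h'(s).
\end{equation}

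\emph{Step 3 (proof of the invariant).} For $h=t$, take $y=0$ and use (\ref{eq:core}). Assume (\ref{eq:inv}), and hence (\ref{eq:reset}), at step $h+1$. The vectors $x$ that admit a suitable $y$ form a convex set, so it suffices to treat $x=f_h(s,a)+\cL_{P,\rho}z$ with $P=P_{h,s,a}$. Replace each $z_j$ by its optimal truncation in (\ref{eq:tvdual}). Then $z$ is still a selection from $K_{h+1}$, and
\[
x=f_h(s,a)+Pz-\rho\spn(z).
\]
Let $\tilde y(s')$ be the vector that (\ref{eq:inv}) provides for $z(s')$, and set $y=\rho\spn(z)+P\tilde y$. Then $x+y=f_h(s,a)+P(z+\tilde y)$, which gives the first inclusion.

For the second inclusion, apply Lemma~\ref{lem:clip} to $\tilde y$ and define
\[
z'=z-\omega\big[(1-c)\tilde y+cL\big]-e_{h+1}.
\]
At each state, $z'$ is a convex combination of the points of $K'_{h+1}$ given by (\ref{eq:inv}) and (\ref{eq:reset}). So $z'$ is a selection from $K'_{h+1}$. For every $Q\in\cB(P,\rho')$,
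\begin{align*}
f_h(s,a)+Qz'&\ge f_h(s,a)+Pz-\rho'\spn(z)-\omega P\tilde y-(k+1)\rho'\omega L-e_{h+1}\\
&=x-\omega y-e_h,
\end{align*}
where we used $\rho'-\rho=\omega\rho$. Minimizing each coordinate over $Q$ proves the second inclusion.

\emph{Step 4 (summing over windows).} Start from $t=H+1$ and $e=0$, and apply (\ref{eq:reset}) to successive windows. There are $\lceil H/T\rceil\le2\rho H$ of them. The total loss is at most
\[
H(k+1)\rho'\omega L+2\rho H\omega L\le6(k+2)\beta H/\rho .\tag*{$\square$}
\]

\section{Proofs for Theorem~\ref{thm:chi} ($\chi^2$ Uncertainty Set)}\label{app:chi}
We prove Lemma~\ref{lem:step}(b). Round the maximizer in (\ref{eq:chidual}) down to $\eta\in\cG$, and let $v=u\wedge\eta$. Rounding lowers the mean by at most $\theta$ and does not raise the standard deviation. By closeness,
\begin{align*}
\cL_{P,\rho}u&\le Pv-\sqrt\rho\,\sigma_P(v)+\theta\\
&\le P'v-\sqrt\rho\,\sigma_{P'}(v)+\nu\sigma_{P'}(v)+(\nu\sqrt\rho+\nu^2)H+\theta .
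\end{align*}
By Cauchy--Schwarz, $P'v-\sqrt\rho\,\sigma_{P'}(v)\le Qv\le Qu$. By (\ref{eq:sd}), $\sigma_{P'}(v)\le\sigma_{P'}(u)\le\sigma_Q(u)+\sqrt\rho H$. Substituting these two bounds gives the claim.\hfill$\square$

\section{Proofs for Theorem~\ref{thm:kl} (KL Uncertainty Set)}\label{app:kl}
We prove Lemma~\ref{lem:step}(c). We restrict all functions to the support of $P^0=P^0_{h,s,a}$, which contains the supports of $\hat P$ and $Q$. Closeness on indicators gives
\[
|\hat P-P^0|\le\nu\sqrt{P^0}+\nu^2\le2\nu P^0/\sqrt\zeta
\]
pointwise. In particular $\hat P\ge P^0/2$, and
\begin{equation}\label{eq:ratio}
|P-P'|\le\tau\min\{P,P'\},\qquad\tau:=4\nu/\sqrt\zeta\le1/4 .
\end{equation}
If $\rho\ge\log(2/\zeta)$, both balls consist of all distributions on this support, so $\alpha=\kappa=0$ works. We now treat a general $\rho$, and write $\bar\rho=\min\{\rho,1\}$ and $L=e^{\rho+2}$.

\emph{Step 1 (dual variables).} Let $(\lambda^*,\eta^*)$ be dual optimal for $\cL_{P,\rho}u$, as in the proof of Lemma~\ref{lem:dual}. If $\lambda^*>0$, the Lagrangian has a unique minimizer, whose density with respect to $P$ is $W^*=e^{(\eta^*-u)/\lambda^*}$. This minimizer is the primal solution, so $PW^*=1$ and $P\psi(W^*)\le\rho$. If $\lambda^*=0$, then $\eta^*=\min u$. In both cases $\eta^*\in[0,H]$ and $\cL_{P,\rho}u=\eta^*-\lambda^*\rho$.

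Round to grid values $\lambda\ge\lambda^*$ and $\eta\le\eta^*$ as before. Put $W=e^{(\eta-u)/\lambda}$ and $F=\{W>L\}$. Then
\begin{equation}\label{eq:klfacts}
\cL_{P,\rho}u\le\eta-\lambda\rho+2\theta,\qquad PW\le1,\qquad P(F)\le\rho .
\end{equation}
If $\lambda^*=0$, the last two claims hold because $W\le1$. If $\lambda^*>0$, the second follows from $W\le(W^*)^{\lambda^*/\lambda}$ and Jensen's inequality. The third holds because on $F$ we have $W^*\ge W>e^2$, and so $\psi(W^*)\ge1$.

\emph{Step 2 (weak duality with a remainder).} Let $d^2=\sum_s\big(\sqrt{Q(s)}-\sqrt{P'(s)W(s)}\big)^2$. Using $u=\eta-\lambda\log W$, $D(Q,P')\le\rho$ and (\ref{eq:hel}),
\[
Qu+\lambda\rho\ge\eta+\lambda\sum_sQ(s)\log\frac{Q(s)}{P'(s)W(s)}\ge\eta+\lambda(1-P'W+d^2).
\]
Since $PW\le1$, this gives
\begin{equation}\label{eq:gap}
\eta-\lambda\rho-Qu\le\lambda(P'-P)W-\lambda d^2 .
\end{equation}

\emph{Step 3 (large weights).} By (\ref{eq:ratio}), the right side of (\ref{eq:gap}) is at most $\lambda$. So on $F$ we have $u<\eta-\lambda(\rho+2)\le Qu-\lambda$. Chebyshev's inequality then gives $\lambda\sqrt{Q(F)}\le\sigma_Q(u)$.

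Moreover, $\sqrt{Q(F)}\le\sqrt{P'(F)}+\sqrt\rho\le3\sqrt\rho$, and trivially $Q(F)\le1$. Hence $\lambda Q(F)\le3\sqrt{\bar\rho}\,\sigma_Q(u)$. By (\ref{eq:ratio}) and the triangle inequality in $\ell_2$,
\[
\lambda(P'-P)(W-L)_+\le\lambda\tau\sum_{s\in F}P'(s)W(s)\le2\lambda\tau\big(Q(F)+d^2\big)\le6\tau\sqrt{\bar\rho}\,\sigma_Q(u)+\lambda d^2 .
\]
Let $v=\lambda\min\{W,L\}$, which is a test function. The last display, (\ref{eq:klfacts}) and (\ref{eq:gap}) give
\begin{equation}\label{eq:klmain}
\cL_{P,\rho}u\le Qu+24\nu\sqrt{\bar\rho/\zeta}\;\sigma_Q(u)+(P'-P)v+2\theta .
\end{equation}

\emph{Step 4 (bounded weights).} If $\rho\le1$, then $v$ is an $e^3$-Lipschitz function of $u$. By (\ref{eq:close}) and (\ref{eq:sd}),
\[
(P'-P)v\le e^3\big(\nu\sigma_Q(u)+\nu\sqrt\rho H+\nu^2H\big).
\]
If $\rho>1$, then $\lambda\le H$. So $\spn(v)\le HL$ and $\sigma_P(v)^2\le\lambda^2L\,PW\le H^2L$, and (\ref{eq:close}) gives
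\[
(P'-P)v\le(\nu\sqrt L+\nu^2L)H .
\]
In both cases, (\ref{eq:klmain}) yields the stated $\alpha$ and $\kappa$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\paragraph{Instances.}
All utilities and thresholds are zero. One state $\top$ has reward $1$ and is absorbing under the nominal kernel. The other $n_0=|\cS|-1$ states, including $s_1$, are \emph{ordinary} and have reward $0$. A \emph{cell} is a pair $(h,i)$ with $2\le h\le H/2$ and $i$ ordinary. There are $J\ge n_0H/5$ cells. Each cell has a hidden action $a^*_{h,i}$, drawn independently and uniformly.

From an ordinary state, the nominal kernel moves to $\top$ with probability $p_1$ if the hidden action of a cell is played, and with probability $p_0$ otherwise. The remaining mass is uniform on the ordinary states.

Let $q(p)$ be the least probability of $\top$ in the ball around such a kernel with parameter $p$. By the data-processing inequality, $q(p)$ is determined by the divergence between Bernoulli laws, and it is attained by a kernel that is uniform on the ordinary states. Put $\rho_0=\rho$ for TV and $\rho_0=0$ otherwise, and let
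\[
\bar H=\min\{H,1/\rho_0\},\qquad \Delta=\frac{600\epsilon}{H\bar H}\le\frac1{4H}.
\]
Choose $p_0<p_1$ such that $q(p_0)=q_0:=1/(4H)$ and $q(p_1)=q_0+\Delta$.

\paragraph{Information per query.}
Let $\kl$ denote the KL divergence between Bernoulli laws. Put $I=\kl(p_0,p_1)$, so that $I\le(p_1-p_0)^2/(p_1(1-p_1))$. We claim that
\begin{equation}\label{eq:info}
I=\cO\Big(\frac{\Delta^2}{\rho+1/H}\Big),\qquad\text{with an extra factor }\log^2H\text{ for KL.}
\end{equation}

For TV, $p_1-p_0=\Delta$ and $\rho+q_0\le p_1\le5/8$, which gives the claim.

For $\chi^2$, $q(p)=p-\sqrt{\rho p(1-p)}$ wherever this is positive. This function is convex, so $p_1-p_0\le\Delta/q'(p_0)$. Direct expansion gives
\[
4p(1-p)\,q'(p)^2=\rho+4q(p)(1-q(p)).
\]
It remains to check that $p_0(1-p_0)\le4p_1(1-p_1)$. This is clear if $p_1\le3/4$. Otherwise it follows from $\rho p(1-p)=(p-q(p))^2$ and $p_1-q(p_1)\ge1/2$.

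For KL, $p>q$ solves $\kl(q,p)=\rho$. Implicit differentiation gives
\[
\frac{dp}{dq}=\frac{p(1-p)}{p-q}\Big(\log\frac pq+\log\frac{1-q}{1-p}\Big)\le(1-p)\Big(1+\log\frac pq\Big)+p\le1+\log(4H)
\]
for $q\ge q_0$. Also $(1-q)\log\frac1{1-p}-\log2\le\rho\le\log\frac1{1-p}$. As $\rho\le1$ and $q\le1/8$, both $p_0$ and $p_1$ lie in $[\max\{\rho/2,q_0\},\,1-e^{-2}]$. This proves (\ref{eq:info}) and the bound on $\zeta$.

\paragraph{Reduction to testing.}
Consider the adversary that always minimizes the probability of $\top$ and spreads the rest uniformly. It induces a non-robust MDP $\tilde M$. By backward induction, the optimal robust value at each step is constant on the ordinary states and is largest at $\top$. So $V^*$ equals the optimal value of $\tilde M$.

The gap $G_h$ between these two values satisfies $G_{H+1}=0$ and $G_h\ge1+(1-\ell)G_{h+1}$, where $\ell=\rho_0+1/(2H)\le3/(2\bar H)$. For $h\le H/2$, this gives $G_{h+1}\ge(1-e^{-1/4})/\ell\ge\bar H/7$.

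Let $\bar\pi_{h,i}$ be the law of $a_h$ given $s_h=i$ when the output $\hat\pi$ is run in $\tilde M$. It is a function of $\hat\pi$ and the hidden actions of earlier steps only. Let
\[
Z=\frac1J\sum_{(h,i)}\big(1-\bar\pi_{h,i}(a^*_{h,i})\big)\in[0,1].
\]
In $\tilde M$, every policy visits each cell with probability at least $1/(2n_0)$, and a wrong action there has advantage $-\Delta G_{h+1}$. The robust value of $\hat\pi$ is at most its value in $\tilde M$. The performance-difference identity therefore gives
\[
\text{Sub-Opt}(\hat\pi)\ge\frac{JZ}{2n_0}\cdot\frac{\Delta\bar H}7\ge\frac{60}7\,\epsilon Z .
\]
In particular, $\hat\pi$ is not an $\epsilon$-solution when $Z\ge1/8$.

\paragraph{Testing bound.}
Suppose that $T\le|\cA|J/(256I)$. Fix a cell and the hidden actions of all other cells. Abort the algorithm just before its number of queries in this cell would exceed $8T/J$. Let $\bar\pi=\bar\pi_{h,i}$ if it is not aborted, and $\bar\pi=0$ otherwise.

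Let $\E_a$ refer to hidden action $a$ in this cell, and let $\E_0$ refer to the kernel in which all actions of the cell use $p_0$. Let $n_a$ be the expected number of queries to action $a$ in the cell under $\E_0$, so that $\sum_an_a\le8T/J$. The chain rule and Pinsker's inequality give $\E_a\bar\pi(a)\le\E_0\bar\pi(a)+\sqrt{n_aI/2}$. Hence
\[
\frac1{|\cA|}\sum_a\E_a\bar\pi(a)\le\frac1{|\cA|}+\sqrt{\frac{4TI}{|\cA|J}}\le\frac58 .
\]
In any run, at most $J/8$ cells receive more than $8T/J$ queries. So $\E Z\ge1-5/8-1/8=1/4$, and $\Pr(Z\ge1/8)\ge1/7$. On some instance the algorithm then fails with probability more than $1/8$, a contradiction. Thus $T>|\cA|J/(256I)$. By (\ref{eq:info}),
\[
T\ge c\,|\cS||\cA|\,H^3\bar H^2(\rho+1/H)/\epsilon^2,
\]
with a further division by $\log^2H$ for KL. Substituting $\bar H$ gives the three bounds.\hfill$\square$

\end{document}
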